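\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof that the binomial distribution maximises entropy among sums of $n$ negatively related indicators with fixed mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
We give a short, self-contained proof of the main theorem of Daly (2026): the entropy of a sum of $n$ negatively related indicators is at most that of the binomial distribution with $n$ trials and the same mean. The arithmetic--geometric mean inequality bounds the generating function of the sum, and an elementary integral for $\log k!$ turns this into the entropy bound. No Markov chain, coupling or convex ordering is used. The method also proves Daly's entropy bound under a stochastic ordering condition, and extends to negatively cylinder dependent indicators. An example shows that negative relation does not imply that stochastic ordering condition, so our argument also closes a gap in the original proof.

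\section{Introduction and main results}

Fix $n\geq1$, and let $W$ take values in $\{0,1,\ldots,n\}$, with mass function $f_k=\PP(W=k)$ and entropy
\[
H(W)=-\sum_{k=0}^nf_k\log f_k\,.
\]
Put $p=\E W/n$ and $q=1-p$. We compare $W$ with $Z\sim\text{Bin}(n,p)$, whose mass function is $b_k=\binom nkp^kq^{n-k}$. Both variables are constant if $p\in\{0,1\}$, so we assume throughout that $0<p<1$. Logarithms are natural, and `increasing' is meant in the weak sense.

Indicators $X_1,\ldots,X_n$ with means $p_1,\ldots,p_n$ are \emph{negatively related} if
\begin{equation}\label{eq:NR}
\E[X_i\,g(X_j:j\neq i)]\leq p_i\,\E g(X_j:j\neq i)
\end{equation}
for every $i$ and every increasing $g:\{0,1\}^{n-1}\to\mathbb{R}$. In words, conditioning on $X_i=1$ makes the other indicators stochastically smaller. Independent indicators and negatively associated indicators have this property, and \cite{d26} lists further examples from urn models, random permutations and spacings. Our purpose is to give a simple proof of the main result of that paper.

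\begin{theorem}[Theorem 1 of \cite{d26}]\label{thm:NR}
If $W=X_1+\cdots+X_n$ is a sum of negatively related indicators, then $H(W)\leq H(Z)$.
\end{theorem}

We also prove its companion, whose hypothesis involves only the law of $W$. Define $W^\star$ and $W^+$ on $\{1,\ldots,n\}$ by
\begin{equation}\label{eq:transforms}
\PP(W^\star=k)=\frac{kf_k}{np}\,,\qquad
\PP(W^+=k)=\frac{(n+1-k)f_{k-1}}{nq}\,,
\end{equation}
and write $W^\star\leq_{\rm st}W^+$ when $\E g(W^\star)\leq\E g(W^+)$ for every increasing $g$.

\begin{theorem}[Theorem 2 of \cite{d26}]\label{thm:ST}
If $W$ takes values in $\{0,1,\ldots,n\}$ and $W^\star\leq_{\rm st}W^+$, then $H(W)\leq H(Z)$.
\end{theorem}

Both results follow from one observation: the generating function estimate behind the Chernoff bound already implies the entropy bound.

\begin{theorem}\label{thm:GF}
Let $W$ take values in $\{0,1,\ldots,n\}$ and have mean $np$. If
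\begin{equation}\label{eq:GF}
\E s^W\leq(q+ps)^n=\E s^Z\qquad\text{for all }s>0\,,
\end{equation}
then $H(W)\leq H(Z)$, with equality only if $W\sim\text{\rm Bin}(n,p)$.
\end{theorem}

Section \ref{sec:proofs} proves these three theorems. The whole proof of Theorem \ref{thm:NR} is contained in Sections \ref{sec:GF} and \ref{sec:NR}. Section \ref{sec:conc}, on which those proofs do not depend, gives an extension and a counterexample.

\begin{remark}\label{rem:history}
The bound $H(W)\leq H(Z)$ is given by Harremo\"es \cite{h01} for sums of independent indicators, and by Yu \cite{y08} for variables that are ultra-log-concave of order $n$. Daly \cite{d26}, building on \cite{d16}, proves Theorem \ref{thm:ST} by showing that Yu's hypergeometric thinning chain preserves the condition $W^\star\leq_{\rm st}W^+$. Convergence of the chain then gives the convex ordering $W\leq_{\rm cx}Z$, meaning that $\E\phi(W)\leq\E\phi(Z)$ for all convex $\phi$, and the entropy bound follows from Lemma 1 of \cite{y09}. Theorem \ref{thm:NR} is deduced in \cite{d26} by a coupling intended to show that negative relation implies $W^\star\leq_{\rm st}W^+$. That implication can fail when the $p_i$ are unequal; see Section \ref{sec:example}.

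Theorem \ref{thm:NR} can also be assembled from older arguments, by making two successive convex order comparisons, those of Shao \cite{s00} and Hoeffding \cite{h56}, and then applying Yu's lemma. Our proof needs neither comparison. We test only against the functions $k\mapsto s^k$, for which the first comparison reduces to removing one factor at a time from a product, and the second to the arithmetic--geometric mean inequality.
\hfill$\square$
\end{remark}

\begin{remark}\label{rem:credit}
The ingredients of our proof are known. The generating function estimate in Section \ref{sec:NR} is standard in work on tail bounds: see Janson \cite{j16} for negatively related indicators and Hoeffding \cite{h63} for the averaging step. Deriving a differential inequality from size biasing, as in Section \ref{sec:ST}, is also a familiar technique there \cite{gg11}. The integral \eqref{eq:factorial} is Malmst\'en's formula, which Knessl \cite{k98} and Cheraghchi \cite{c17} use to compute entropies, including that of the binomial distribution. The final step \eqref{eq:gibbs} is the usual one, as in \cite{y09}. The closest argument we know is in Section 5.3 of Chen and Wang \cite{cw26}, who combine an integral for $\log k!$ with a generating function comparison to prove a maximum entropy property of product Poisson laws. Theorem \ref{thm:GF} is a binomial counterpart, obtained by treating $W$ and $n-W$ together. Our contribution is this criterion and its use to prove Theorems \ref{thm:NR} and \ref{thm:ST} directly.
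\hfill$\square$
\end{remark}

\section{Proofs of main results}\label{sec:proofs}

We start with Theorem \ref{thm:GF}. For each of the other two theorems it will then be enough to check \eqref{eq:GF}.

\subsection{Proof of Theorem \ref{thm:GF}}\label{sec:GF}

For $j\geq1$, exchanging the order of integration gives
\[
\log j=\int_0^{j-1}\!\int_0^1s^u\,ds\,du=\int_0^1\frac{1-s^{j-1}}{\log(1/s)}\,ds\,.
\]
Summing over $1\leq j\leq k$, we have for every integer $k\geq0$ that
\begin{equation}\label{eq:factorial}
\log k!=\int_0^1\left(k-\frac{1-s^k}{1-s}\right)\frac{ds}{\log(1/s)}\,.
\end{equation}
Since $\E W=\E Z$, it follows from \eqref{eq:GF} that
\[
\E\log Z!-\E\log W!=\int_0^1\frac{\E s^Z-\E s^W}{(1-s)\log(1/s)}\,ds\geq0\,.
\]
Using \eqref{eq:GF} at $1/s$ and multiplying by $s^n$ gives $\E s^{n-W}\leq\E s^{n-Z}$, so in the same way $\E\log(n-W)!\leq\E\log(n-Z)!$. Now $-\log b_k$ equals $\log k!+\log(n-k)!$ plus an affine function of $k$, and therefore
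\begin{equation}\label{eq:gibbs}
H(W)\leq\E[-\log b_W]\leq\E[-\log b_Z]=H(Z)\,.
\end{equation}
The first step here is Gibbs' inequality $\sum_kf_k\log(f_k/b_k)\geq0$, which is strict unless $f=b$.
\qed

\subsection{Proof of Theorem \ref{thm:NR}}\label{sec:NR}

Fix $s>0$, and let $S_i=X_1+\cdots+X_i$, with $S_0=0$. The function $k\mapsto(s-1)s^k$ is increasing, since its increments are $(s-1)^2s^k$. As $s^{X_i}=1+(s-1)X_i$, the assumption \eqref{eq:NR} gives
\[
\E s^{S_i}=\E s^{S_{i-1}}+\E\left[X_i(s-1)s^{S_{i-1}}\right]\leq(1-p_i+p_is)\,\E s^{S_{i-1}}\,.
\]
Iterating, and then applying the arithmetic--geometric mean inequality, we obtain
\begin{equation}\label{eq:AMGM}
\E s^W\leq\prod_{i=1}^n(1-p_i+p_is)\leq(q+ps)^n\,.
\end{equation}
This is \eqref{eq:GF}.
\qed

\subsection{Proof of Theorem \ref{thm:ST}}\label{sec:ST}

Let $G(s)=\E s^W$ for $s>0$. By \eqref{eq:transforms}, the hypothesis applied to the increasing function $g(k)=(s-1)s^{k-1}$ reads
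\[
(s-1)\,\frac{G'(s)}{np}\leq(s-1)\,\frac{nG(s)-sG'(s)}{nq}\,.
\]
Rearranging gives $(s-1)\left[(q+ps)G'(s)-npG(s)\right]\leq0$. Thus
\[
\frac{d}{ds}\,\frac{G(s)}{(q+ps)^n}=\frac{(q+ps)G'(s)-npG(s)}{(q+ps)^{n+1}}
\]
is non-negative for $s<1$ and non-positive for $s>1$. The ratio $G(s)/(q+ps)^n$ is therefore largest at $s=1$, where it equals $1$. This is \eqref{eq:GF}.
\qed

\section{Concluding remarks and extensions}\label{sec:conc}

The argument of \cite{d26} passes through the orderings $W^\star\leq_{\rm st}W^+$ and $W\leq_{\rm cx}Z$. We finish by describing what is gained by avoiding each of them.

\subsection{Negative cylinder dependence}

Indicators $X_1,\ldots,X_n$ are \emph{negatively cylinder dependent} if, for all $A\subseteq\{1,\ldots,n\}$,
\begin{equation}\label{eq:cyl}
\E\prod_{i\in A}X_i\leq\prod_{i\in A}p_i
\qquad\text{and}\qquad
\E\prod_{i\in A}(1-X_i)\leq\prod_{i\in A}(1-p_i)\,.
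\end{equation}
Negatively related indicators satisfy \eqref{eq:cyl}, by induction on $|A|$, so the next result contains Theorem \ref{thm:NR}.

\begin{theorem}\label{thm:cyl}
If $W=X_1+\cdots+X_n$ is a sum of negatively cylinder dependent indicators, then $H(W)\leq H(Z)$.
\end{theorem}

\begin{proof}
The generating function estimate we need goes back to Panconesi and Srinivasan \cite{ps97}. For $s\geq1$, expanding $s^W=\prod_i(1+(s-1)X_i)$ gives
\[
\E s^W=\sum_A(s-1)^{|A|}\,\E\prod_{i\in A}X_i\leq\prod_{i=1}^n(1-p_i+p_is)\,.
\]
For $0<s<1$, the same bound follows on applying this calculation to the indicators $1-X_i$ at $1/s$ and multiplying by $s^n$. Hence \eqref{eq:AMGM} holds, and Theorem \ref{thm:GF} applies.
\end{proof}

The convex ordering can fail in this generality. Let $(X_1,\ldots,X_4)$ be uniform on the binary strings with an odd number of ones. Any three coordinates are independent with mean $1/2$, and the strings $0000$ and $1111$ never occur, so \eqref{eq:cyl} holds. However, $\E|W-2|=1>3/4=\E|Z-2|$.

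\subsection{Negative relation and the stochastic ordering condition}\label{sec:example}

We exhibit four negatively related indicators whose sum does not satisfy $W^\star\leq_{\rm st}W^+$. Give each $x\in\{0,1\}^4$ probability $w(x_1+x_2,x_3+x_4)/575$, where
\[
\begin{array}{c|ccc}
w(a,b)&b=0&b=1&b=2\\\hline
a=0&0&36&33\\
a=1&60&37&36\\
a=2&10&60&0
\end{array}
\]
Then $p_1=300/575$, and the conditional mass functions of $(X_2,X_3,X_4)$ given $X_1$, multiplied by $3300$, are
\[
\begin{array}{c|cccccccc}
&000&100&010&001&110&101&011&111\\\hline
X_1=1&660&110&407&407&660&660&396&0\\
X_1=0&0&720&432&432&444&444&396&432
\end{array}
\]
The second row arises from the first by moving mass upwards, from $000$ to $100$, $010$ and $001$, and from $110$ and $101$ to $111$. Hence \eqref{eq:NR} holds for $i=1$. The law is invariant under exchanging $x_1$ with $x_2$, under exchanging $x_3$ with $x_4$, and under
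\[
x\mapsto(1-x_3,1-x_4,1-x_1,1-x_2)\,.
\]
Condition \eqref{eq:NR} says that $X_i$ has non-positive covariance with every increasing function of the other coordinates, a property unchanged by complementing all coordinates. By these symmetries it holds for every $i$.

On the other hand, $(f_0,\ldots,f_4)=(0,192,191,192,0)/575$, so that $\E W=2$ and
\[
\PP(W^\star\geq3)=\frac{3f_3}{2}=\frac{288}{575}>\frac{287}{575}=\frac{2f_2+f_3}{2}=\PP(W^+\geq3)\,.
\]
Thus Theorem \ref{thm:NR} is not a special case of Theorem \ref{thm:ST}. The step affected in \cite{d26} is the middle inequality of display (9). There, for certain random indices $I$ and $J$, the ordering $W-X_I\leq_{\rm st}W-X_J$ is inferred from $X_J\leq_{\rm st}X_I$. This does not follow, because $X_I$ and $X_J$ need not be independent of $W$.

The convex ordering $W\leq_{\rm cx}Z$, which \cite{d26} also uses for compound sums, is not supplied by our method. It does remain true for negatively related indicators, by the route mentioned in Remark \ref{rem:history}. As in \cite{s00}, replace the $X_i$ one at a time by independent copies. If $S$ is the sum of the other terms and $\phi$ is convex, replacing $X_i$ changes $\E\phi(S+X_i)$ by $-\text{Cov}(X_i,\phi(S+1)-\phi(S))$. This is non-negative by \eqref{eq:NR}, after conditioning on the copies already inserted. One then applies Hoeffding's theorem \cite{h56} that a sum of $n$ independent indicators with mean $np$ is smaller than $\text{Bin}(n,p)$ in the convex order.

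\end{document}
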